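\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Kernel Density Estimation Bias from One Pointwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theorem of Skorski (2019) bounds the remainder in the bias expansion of a
kernel density estimator. It allows any bandwidth matrix, a kernel with
unbounded support, and a density that is smooth only near the point of
estimation. This note does two things.
\begin{enumerate}[(a)]
\item We obtain the bound in a few lines, by integrating one pointwise
inequality. The only tool is the one-variable Taylor formula with Lagrange
remainder, and the constants are explicit.
\item We correct the statement. The original has a misplaced power of the
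bandwidth and omits a lower-order term. Counterexamples show that both
corrections are forced. No assumption on the kernel, the density or the
bandwidth is added.
\end{enumerate}
We also find the exact kernel decay under which the expansion of order $k$ in
dimension $d$ is valid for all balanced bandwidths, namely $O(|u|^{-d-k})$.
\end{abstract}

\section{Introduction}

\subsection{Kernel estimators and their bias}

\paragraph{The estimator}
Let $f$ be a probability density on $\mathbb{R}^d$, let $K$ be an integrable
function (the \emph{kernel}), and let $h$ be an invertible $d\times d$ matrix
(the \emph{bandwidth}). Write $|h|=|\det h|$ and $K_h(v)=|h|^{-1}K(h^{-1}v)$.
The estimator $\hat f(x)$ of Rosenblatt and Parzen~\cite{Ros,Par} averages
$K_h(x-X_i)$ over samples $X_i$ from $f$, so that
\begin{align*}
\mathsf{bias}(\hat f(x))=K_h\star f(x)-f(x)=\int K(u)f(x-hu)\dd u-f(x).
\end{align*}
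Vectors are measured in any fixed norm $|\cdot|$. Matrices and multilinear maps
carry the induced operator norms $\|\cdot\|$.

\paragraph{The expansion and its remainder}
Fix $x$ and an integer $k\geqslant1$. The terms of the bias expansion are
$\mu_0(x,h)=f(x)(\int K-1)$ and
\begin{align*}
\mu_j(x,h)=\frac{(-1)^j}{j!}\int K(u)\,D^jf(x)\big((hu)^{(j)}\big)\dd u,
\qquad j=1,\ldots,k,
\end{align*}
where $v^{(j)}=(v,\ldots,v)$. Put $F(v)=f(x-v)$, and let
$P(v)=\sum_{j=0}^k D^jF(0)(v^{(j)})/j!$ be its Taylor polynomial. The $\mu_j$
add up to $\int K(u)P(hu)\dd u-f(x)$, so the remainder is
\begin{align}\label{eq:E}
E(h):=\mathsf{bias}(\hat f(x))-\sum_{j=0}^k\mu_j(x,h)
=\int K(u)\,(F-P)(hu)\dd u .
\end{align}

\paragraph{Decay and local smoothness}
The kernel is described by its moments $\mu_K(j)=\int|u|^j|K(u)|\dd u$ and by
the tails
\begin{align*}
\psi(s)=\esssup_{|u|\geqslant s}|K(u)|,\qquad
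\tau(s)=\int_{|u|\geqslant s}|u|^k|K(u)|\dd u .
\end{align*}
For a radius $\delta>0$ we write
\begin{align*}
r=\frac{\delta}{\|h\|},\qquad
B=\sup_{|v|<\delta}\|D^kf(x+v)\|,\qquad
A=\sum_{j=0}^k\frac{\|D^jf(x)\|}{j!}\,\delta^{j-k}.
\end{align*}

\subsection{Contribution of this paper}

The main theorem of Skorski~\cite[Theorem~2]{Sko} concerns kernels of order $k$
with $\mu_K(k)<\infty$ and densities with $B<\infty$. The two estimates that
conclude its proof add up to
\begin{align}\label{eq:sko}
|E(h)|\leqslant 2|h|^{-1}\psi(r)+C\,\mu_K(k)\frac{B}{k!}\,\|h\|^k ,
\end{align}
where $C$ depends only on the norm.\footnote{In \cite{Sko} the supremum
defining $\psi$ is taken of $K$. We read it as $|K|$, since kernels of higher
order change sign. Our counterexamples use non-negative kernels.}
The printed statement is instead
\begin{align}\label{eq:printed}
|E(h)|\leqslant\Big(2|h|^{-1}\psi(r)+C\,\mu_K(k)\frac{B}{k!}\Big)\|h\|^2 .
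\end{align}
Neither is true without qualification. Inequality~\eqref{eq:printed} fails even
for the Gaussian kernel (Remark~\ref{rem:factor}), and \eqref{eq:sko} overlooks
the contribution of $P$ outside the $\delta$-ball (Remark~\ref{rem:tail}).

Theorem~\ref{thm:main} below includes this contribution, which is
$o(\|h\|^k)$, and holds for every bandwidth under the original hypotheses. It
also gives \eqref{eq:sko} itself, with $C=3$, when $B>0$ and $\|h\|$ is small.
Neither proviso can be dropped. The closest earlier arguments are as follows.
\begin{itemize}
\item The proof in~\cite{Sko} is the only one we know that aims at this
generality. It splits the convolution in two and applies a multivariate Taylor
formula with integral remainder. It then estimates a family of integrals
uniformly in the parameter $t$ of that remainder, by two substitutions that
depend on $t$.
\item Separating small from large displacements, and paying for the large ones
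with $\int f=1$, goes back to Bochner's lemma as presented by
Parzen~\cite[Theorem~1A]{Par} and extended to $\mathbb{R}^d$ by
Cacoullos~\cite{Cac}. That lemma is the case $k=0$. Its proof already contains
analogues of all three terms of our bound.
\item Integrating a Taylor estimate that holds on the \emph{whole} space is
standard in density estimation~\cite[Section~1.2]{Tsy} and in wavelet
theory~\cite[Section~6.1]{Mal}. A recent instance, for Lipschitz gradients and
scalar bandwidths, is~\cite{KL}. No such estimate by a multiple of $|v|^k$ is
available here, as $f$ may be unbounded.
\end{itemize}
Our proof combines the last two ideas, neither of which is new. We make the
Taylor estimate hold on the whole space by allowing \emph{the density itself}
on its right-hand side, and then integrate once. The integral remainder, the
exchange of integrals, the uniformity in $t$ and both $t$-dependent
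substitutions are no longer needed. The proof is in Section~\ref{sec:upper} and
is independent of Section~\ref{sec:lower}, which justifies the corrections.

\section{Results}

\subsection{Necessary terms in a bias bound}\label{sec:lower}

In this subsection the norm is Euclidean. We start with the lower bound
of~\cite[Theorem~1]{Sko}. The kernel made of thin shells is taken from there,
and we add the middle expression in~\eqref{eq:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $\ell,p\geqslant0$ there is a smooth radial kernel $K\geqslant0$ with
$\int K=1$, $\mu_K(\ell)<\infty$ and $\psi(s)=\Theta(s^{-p})$ for
$s\geqslant1$, for which the following holds. Let $f_0\geqslant0$ have mass
$m<1$ on the closed unit ball, and let $\mathcal F$ be the set of densities
equal to $f_0$ on that ball. If $\|h\|\leqslant1$ and $h$ has eigenvalues
$|\lambda_1|\geqslant\ldots\geqslant|\lambda_d|$, then
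\begin{align}\label{eq:lower}
\sup_{f\in\mathcal F}K_h\star f(0)\geqslant(1-m)\,\frac{\psi(1/\|h\|)}{|h|}
\geqslant\Omega(1)\cdot\frac{|\lambda_1|^p}{\prod_i|\lambda_i|}.
\end{align}
\end{theorem}

\begin{proof}
Take a smooth $\phi$ supported in $(-\frac12,\frac12)$ with
$0\leqslant\phi\leqslant\phi(0)=1$, and set
\begin{align*}
K(u)=c\sum_{n\geqslant1}n^{-p}\,\phi\big(n^{d+\ell+1}(|u|-n)\big).
\end{align*}
The $n$-th summand has height $n^{-p}$ and is supported in a shell of volume
$O(n^{-\ell-2})$ around $|u|=n$. The shells are disjoint and avoid the origin.
Hence $K$ is smooth, $\psi(s)=\Theta(s^{-p})$, and
$\int(1+|u|^\ell)K=O(\sum n^{-2})$ is finite. Choose $c$ so that $\int K=1$.

Let $e$ be a unit vector with $|he|=\|h\|$, and let $s>1/\|h\|$. The point
$y=-s\,he$ lies outside the closed unit ball. Spread the free mass $1-m$
uniformly over a ball shrinking to $y$. Its contribution to $K_h\star f(0)$
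tends to $(1-m)|h|^{-1}K(se)$. As $K$ is radial, the supremum over $s$ gives
the first inequality. The second follows from $\|h\|\geqslant|\lambda_1|$ and
$|h|=\prod_i|\lambda_i|$.\qed
\end{proof}

In the next two remarks $k=2$, $x=0$ and $\delta=1$.

\begin{remark}[The factor $\|h\|^2$ is misplaced]\label{rem:factor}
Take $\ell=2$ and $f_0=0$. The densities just constructed vanish near the
closed unit ball, so $P=0$ and $A=B=0$. For them $E(h)=K_h\star f(0)$ comes
arbitrarily close to $|h|^{-1}\psi(r)>0$. The coefficient of this term
therefore cannot be less than $1$, and \eqref{eq:printed} fails whenever
$2\|h\|^2<1$. The same happens for the Gaussian kernel, because the first
inequality in~\eqref{eq:lower} uses only that $K$ is continuous, radial and
non-negative.
\end{remark}

\begin{remark}[A third term is needed]\label{rem:tail}
Let $d=1$ and $f=\frac14\mathbf 1_{[-2,2]}$, so that $P=\frac14$ and $B=0$. Put
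$K=0$ on $[-1,1]$ and
\begin{align*}
K(u)=c\,(n!)^{-4}\quad\text{for }(n-1)!<|u|\leqslant n!,\quad n\geqslant2,
\end{align*}
with $c$ such that $\int K=1$. This is a second-order kernel with
$\mu_K(2)\leqslant2c\sum1/n!$. For $h=1/(n-1)!$ we have $r=|h|^{-1}=(n-1)!$,
and $K(u)=\psi(r)$ for $r<|u|\leqslant nr$. By~\eqref{eq:E},
\begin{align*}
|E(h)|=\frac14\int_{|u|>2r}K(u)\dd u\geqslant\frac{n-2}{2}\,|h|^{-1}\psi(r).
\end{align*}
So \eqref{eq:sko} fails along a sequence $h\to0$, whatever its two constants
are. For each such $h$ the failure persists when $f$ is mixed with a Gaussian
density of sufficiently small weight, and then $B>0$. The gap in~\cite{Sko}
lies outside the $\delta$-ball. There the constant $f(x)$ is treated as if it
were integrable, and the tails of the integrals $\mu_j$ are not estimated.
\end{remark}

\subsection{The bias bound for arbitrary bandwidth matrices}\label{sec:upper}

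We now state the main theorem. It does not require any moments of $K$ to vanish,
so it covers kernels of order $k$ as a special case.

\begin{theorem}[General bias bound]\label{thm:main}
Let $K$ be integrable with $\mu_K(k)<\infty$. Let the density $f$ be $k$ times
differentiable in the open $\delta$-ball around $x$, with $B<\infty$. Then for
every invertible $h$
\begin{align}\label{eq:main}
|E(h)|\leqslant|h|^{-1}\psi(r)
+\Big(2\mu_K(k)\frac{B}{k!}+A\,\tau(r)\Big)\|h\|^k ,
\end{align}
and the bias is well defined whenever the right-hand side is finite. Moreover
$\tau(r)\to0$ as $h\to0$. In particular, if $B>0$ then \eqref{eq:sko} holds
with $C=3$ for all sufficiently small $\|h\|$.
\end{theorem}

\begin{corollary}[Exact decay condition]\label{cor}
Let $K$ and $f$ be as in Theorem~\ref{thm:main}, and let $h\to0$. Then
$E(h)=o(\|h\|^k)$ provided that, for some $p$,
\begin{enumerate}[(a)]
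\item $\psi(s)=O(s^{-p})$ as $s\to\infty$, and
\item $\|h\|^{p-k}/|h|=O(1)$.
\end{enumerate}
Conversely, suppose that $K$ is bounded and that $E(tI)=O(t^k)$ as
$t\downarrow0$ for each density vanishing near $x$. Then (a) holds with
$p=d+k$.
\end{corollary}

\begin{remark}[Balanced bandwidths]
For $p=d+k$, condition (b) is the balance condition $\|h\|^d/|h|=O(1)$
of~\cite[Corollary~1]{Sko}. That corollary asks only for decay faster than
$|u|^{-d}$. By the converse above this is too little: take the kernel of
Theorem~\ref{thm:lower} with $\ell=k=2$ and $p=d+1$. If $|K|$ is a
non-increasing function of $|u|$, however, then (a) with $p=d+k$ is automatic.
Indeed, integrating over $s/2\leqslant|u|\leqslant s$ gives
$s^{d+k}\psi(s)=O(\tau(s/2))$.
\end{remark}

\begin{remark}[No new parameter is involved]
The quantity $A\delta^k$ is a norm of the polynomial $w\mapsto P(\delta w)$. By
equivalence of norms in finite dimension, it is at most a constant times
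$\int_{|w|<1}|P(\delta w)|\dd w$. Since $\int F=1$, inequality~\eqref{eq:key}
below gives $A=O(\delta^{-d-k}+B)$, with a constant depending only on $d$, $k$
and the norm. Thus the threshold for $\|h\|$ in Theorem~\ref{thm:main} depends
on $f$ only through $\delta$ and $B$.
\end{remark}

The proof of the theorem uses one fact from elementary calculus.

\begin{lemma}[Lagrange remainder, {\cite[Theorem~5.15]{Rud}}]\label{lem}
If $g$ is a real function that is $k$ times differentiable on $[0,1]$, then
$g(1)=\sum_{j<k}g^{(j)}(0)/j!+g^{(k)}(\theta)/k!$ for some $\theta\in(0,1)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
For every $v\in\mathbb{R}^d$ we claim that
\begin{align}\label{eq:key}
|F(v)-P(v)|\leqslant\frac{2B}{k!}|v|^k
+\big(F(v)+A|v|^k\big)\mathbf 1_{|v|\geqslant\delta}.
\end{align}
If $|v|<\delta$, Lemma~\ref{lem} with $g(t)=F(tv)$ gives
$F(v)-P(v)=(g^{(k)}(\theta)-g^{(k)}(0))/k!$, and $|g^{(k)}|\leqslant B|v|^k$.
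If $|v|\geqslant\delta$, then $|v|^j\leqslant\delta^{j-k}|v|^k$ for
$j\leqslant k$, so $|P(v)|\leqslant A|v|^k$. This proves~\eqref{eq:key}.

Put $v=hu$. Then $|v|\leqslant\|h\||u|$, so $|v|\geqslant\delta$ forces
$|u|\geqslant r$. Integrating~\eqref{eq:key} against $|K(u)|$ gives
\begin{align*}
\int|K(u)|\,|(F-P)(hu)|\dd u
&\leqslant\frac{2B}{k!}\mu_K(k)\|h\|^k\\
&\quad+\psi(r)\int F(hu)\dd u+A\,\tau(r)\|h\|^k .
\end{align*}
Since $\int F(hu)\dd u=|h|^{-1}$, this proves~\eqref{eq:main}, together with
the absolute convergence of~\eqref{eq:E} when $\psi(r)<\infty$. Finally,
$\tau(r)$ is the tail of a convergent integral, and $r\to\infty$ as $h\to0$. So
$\tau(r)\to0$, and if $B>0$ then eventually
$A\,\tau(r)\leqslant\mu_K(k)B/k!$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
As $F$ is $k$ times differentiable at $0$, Peano's form of Taylor's theorem
gives $F(v)-P(v)=o(|v|^k)$ as $v\to0$. Given $\varepsilon>0$, shrink $\delta$
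so that $|F-P|\leqslant\varepsilon|v|^k$ for $|v|<\delta$. For $M>0$ and
$|v|\geqslant\delta$ we have $F\leqslant(F-M)_++M\delta^{-k}|v|^k$. With these
two changes in~\eqref{eq:key}, the same integration gives
\begin{align*}
\frac{|E(h)|}{\|h\|^k}\leqslant\varepsilon\,\mu_K(k)
+\frac{\psi(r)}{|h|\,\|h\|^k}\int(F-M)_+ +(A+M\delta^{-k})\,\tau(r).
\end{align*}
By (a) and (b), the factor in front of the integral stays bounded as $h\to0$,
and it does not depend on $M$. Let $h\to0$, then $M\to\infty$, and then
$\varepsilon\to0$.

For the converse, consider the functionals
\begin{align*}
L_t(G)=t^{-k}\int_{|v|\geqslant1}K_{tI}(v)\,G(v)\dd v,\qquad 0<t\leqslant1,
\end{align*}
on $L^1(\{|v|\geqslant1\})$. Their norms are $t^{-d-k}\psi(1/t)$. If $G$ is a
density in this space, then $f=G(x-\cdot)$ has $P=0$ and
$L_t(G)=t^{-k}E(tI)$. This is bounded for small $t$ by assumption, and for the
other $t$ because $K$ is bounded. Densities span the space, so the uniform
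boundedness principle gives $\sup_{t\leqslant1}t^{-d-k}\psi(1/t)<\infty$.\qed
\end{proof}

\end{document}
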